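# Carrots First, Then Sticks: A Single Budget Threshold for Network-Agnostic Subsidies and Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the same budget, should a designer pay users or charge them? Ferguson, Brown, and Marden showed that, for identical users of a non-atomic congestion game, subsidies capped at $\beta$ times the latency do at least as well as tolls with the same cap. We settle this comparison for users with unknown price sensitivities in $[S_L,S_U]$, where $0<S_L<S_U$. We consider network-agnostic mechanisms on all multicommodity networks, over any class of standard latency functions that contains the constants and has positive, finite maximal elasticity. There is a single threshold $\beta^*\in(0,1/(S_U-S_L))$: subsidies give a strictly smaller price of anarchy at every positive budget below it, and tolls do so at every budget above it. The proof determines the optimal price of anarchy and an optimal mechanism of each kind. The upper bound on $\beta^*$ is approached by polynomial latencies of growing degree. For affine latencies with $S_U\ge\frac43S_L$, the threshold is $(\sqrt{S_U}+\sqrt{S_U-S_L})^{-2}$.

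## I. Introduction

When the users of a shared network choose their own routes, the total delay can far exceed what central routing would achieve. The *price of anarchy* measures this loss in the worst case [3].

Monetary incentives can recover the loss. Marginal-cost tolls do so for identical users [4], and suitable tolls do so for a known heterogeneous population on a known network [5], [6]. Brown and Marden [7] showed that very large tolls approach optimal routing even when the network and population are unknown. Bounded tolls are less powerful. Bonifaci, Salek, and Schäfer [8] found their tight efficiency for identical users and polynomial latencies. Fotakis, Kalimeris, and Lianeas [9] obtained related bounds for series-parallel networks, and for heterogeneous users on parallel links. On general networks, heterogeneity can make tolls harmful [10]; Meir and Parkes [11] bound the inefficiency of such diverse populations.

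Ferguson, Brown, and Marden [1] compared tolls with subsidies when each is capped at $\beta$ times the latency. Their main theorem states that subsidies are at least as good for identical users. They also found tolls more robust to heterogeneity when the two budgets are calibrated to perform equally for identical users. They left open the point at which tolls become preferable. The closest later result we know is in their journal version [2, Theorem 5], which locates a break-even point within a class of parallel networks with affine latencies.

This paper answers the question for network-agnostic mechanisms on all multicommodity networks over any *regular* latency class (Definition 1). The results are as follows.

**Theorem 1:** With heterogeneous users, the better instrument changes exactly once as the budget grows. Subsidies are strictly better below a positive threshold, however wide the sensitivity interval, and tolls are strictly better above it.

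**Theorem 2:** We give the exact optimal price of anarchy of bounded tolls and of bounded subsidies, together with mechanisms that attain it.

**Proposition 3:** For polynomials of degree at most $p$ and $S_U/S_L\ge\min\{4/3,\,1+1/p\}$, the threshold solves one explicit equation.

Several ingredients come from earlier work. The upper bound uses the variational-inequality method of [3], [12], as adapted to modified costs in [8], [11]. Our mechanism extends the truncated marginal-cost toll of [8]. Adding a multiple of the latency to dampen heterogeneity is an idea of [7], also used in [1]. The lower bound exploits an effect exhibited in [10], in which insensitive users push sensitive users onto slow, uncongestible roads.

## II. Preliminaries

### A. System Model

A routing problem $G$ consists of a finite directed graph, a latency function $\ell_e$ on each edge, and finitely many origin-destination pairs with arbitrary positive demands. A feasible flow $f$ routes the demands on simple paths. Its total latency is $\mathcal L(f)=\sum_e f_e\ell_e(f_e)$, and $\mathcal L^{\rm opt}(G)$ denotes the minimum.

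A latency function $\ell:[0,\infty)\to[0,\infty)$ is *standard* if it is nondecreasing and continuously differentiable and $x\ell(x)$ is convex.

**Definition 1.** A class $\mathcal C$ of standard latency functions is *regular* if it contains the constants $0$ and $1$, and its maximal elasticity
$$p=\sup\{x\ell'(x)/\ell(x):\ \ell\in\mathcal C,\ \ell(x)>0\}$$
is positive and finite. We write $\mathcal G(\mathcal C)$ for the family of all routing problems with latencies in $\mathcal C$.

Polynomials of degree at most $p$ with nonnegative coefficients form a regular class. The condition on $p$ removes only degenerate cases. If $p=0$, all latencies are constant. If $p=\infty$, no bounded mechanism has a finite price of anarchy (see the end of the appendix).

### B. Incentives & Heterogeneity

Each edge carries an incentive function $\tau_e$. Users are non-atomic, and a *population* measurably assigns each user a sensitivity $s\in[S_L,S_U]$, where $0<S_L\le S_U<\infty$. On a path $P$, that user observes the cost
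$$\sum_{e\in P}\big(\ell_e(f_e)+s\,\tau_e(f_e)\big).$$
In a *Nash flow*, every user takes a path of least observed cost. Nash flows exist when the incentive functions are continuous [13].

### C. Incentive Mechanisms & Performance Metrics

As in [1], a mechanism $T$ maps each latency function to an incentive function, so that $\tau_e=T(\ell_e)$. It is *network-agnostic*: it may depend on $\mathcal C$, $S_L$, and $S_U$, but not on the network or the population. We assume no linearity, monotonicity, or continuity of $T$.

The price of anarchy $\mathrm{PoA}(T)$ is the least $\rho\ge1$ such that $\mathcal L(f)\le\rho\,\mathcal L^{\rm opt}(G)$ for every $G\in\mathcal G(\mathcal C)$, every population, and every Nash flow $f$. It is infinite if there is no such $\rho$.

### D. Tolls & Subsidies

A tolling mechanism with budget $\beta$ satisfies $0\le T(\ell)\le\beta\ell$ pointwise. A subsidy mechanism with budget $\beta$ satisfies $-\beta\ell\le T(\ell)\le0$. Let $\mathrm{PoA}^+(\beta)$ and $\mathrm{PoA}^-(\beta)$ be the respective infima of $\mathrm{PoA}(T)$.

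Multiplying incentives by $S_L$ and dividing sensitivities by $S_L$ changes no observed cost. In the proofs, sensitivities therefore lie in $[1,Q]$ and the budget is $b$, where
$$Q=S_U/S_L,\qquad b=\beta S_L.$$
When $\ell(x)>0$, we call $T(\ell)[x]/\ell(x)$ the *rate* of $\ell$ at flow $x$. Rates lie in $I=[0,b]$ for tolls and in $I=[-b,0]$ for subsidies. When $\ell(x)=0$, the incentive is zero.

### E. Summary of Contributions

Two questions guide the paper:

1. At a common budget, which instrument is better for a heterogeneous population?
2. What is the best guarantee that each instrument can give?

Theorem 1 answers the first, using the answer to the second given in Theorem 2. Both concern the full family $\mathcal G(\mathcal C)$. The homogeneous inequality of [1] holds for arbitrary families of games; we make no claim about arbitrary subfamilies.

## III. General Results

### A. The Budget Threshold

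**Theorem 1.** *Let $\mathcal C$ be regular and let $0<S_L<S_U$. For network-agnostic mechanisms on $\mathcal G(\mathcal C)$, there is a threshold*
$$0<\beta^*<\frac1{S_U-S_L}$$
*such that*
$$\begin{aligned}
\mathrm{PoA}^-(\beta)&<\mathrm{PoA}^+(\beta)&&\text{if }0<\beta<\beta^*,\\
\mathrm{PoA}^-(\beta)&=\mathrm{PoA}^+(\beta)&&\text{if }\beta=\beta^*,\\
\mathrm{PoA}^-(\beta)&>\mathrm{PoA}^+(\beta)&&\text{if }\beta>\beta^*.
\end{aligned}$$
*Moreover, $\mathrm{PoA}^+\big(1/(S_U-S_L)\big)<\mathrm{PoA}^-(\beta)$ for every $\beta\ge0$.*

We defer the proof to Section III-C. The theorem shows that the advantage of subsidies found in [1] survives any bounded amount of heterogeneity when the budget is small. Once that advantage is lost, no larger budget restores it.

**Example 1.** *Affine latencies with sensitivities in $[1,2]$.* Proposition 3 gives $\beta^*=3-2\sqrt2\approx0.172$. At $\beta=0.1$, optimal subsidies guarantee about $1.246$ and optimal tolls about $1.254$. From $\beta\approx0.146$ onward, subsidies remain at $(1+\sqrt2)/2\approx1.207$. Tolls reach this value at $\beta^*$ and continue to improve.

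### B. Optimal Bounded Incentives

For $\ell\in\mathcal C$ with $\ell(x)>0$, define the convex function $h_{\ell,x}(y)=y\,\ell(xy)/\ell(x)$ on $y\ge0$. The latency class enters our formulas only through
$$g(y)=\inf\{h_{\ell,x}(y):\ \ell\in\mathcal C,\ x>0,\ \ell(x)>0\},\qquad y\in[0,1].$$
On $[0,1]$, each $h_{\ell,x}$ has slope between $0$ and $h'_{\ell,x}(1)=1+x\ell'(x)/\ell(x)\le p+1$. Hence $g$ is $(p+1)$-Lipschitz, with $g(0)=0$, $g(1)=1$, and $0\le g(y)\le y$.

For $A,k\ge1$, put $r(u)=1+k(u-1)$ and define
$$H(A)=\min_{y\in[0,1]}\big(g(y)+A(1-y)\big),$$
$$\Phi(A,k)=\min_{y\in[0,1]}\ \max_{u\in[1,A]}\ \min\left\{g(y)+u(1-y),\ \frac{g(y)+u}{1+y\,r(u)}\right\}.\tag{1}$$

To interpret these parameters, suppose that constant edges have a *base rate* $a>-1/Q$ and that another edge has rate $t$. Relative to a constant edge, the least and most sensitive users weigh the latency of that edge by
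$$u=\frac{1+t}{1+a}\quad\text{and}\quad\frac{1+Qt}{1+Qa}=r(u),\qquad\text{where }k=k(a):=\frac{Q(1+a)}{1+Qa}.\tag{2}$$
Thus $A$ measures the available influence on the least sensitive users, and $k$ measures the overreaction of the most sensitive. If $Q>1$, then $k(a)>1$ and $k(a)$ is strictly decreasing in $a$.

We say that a subsidy with base rate $-\sigma$ has *depth* $\sigma$. Put $\varphi(\sigma)=\Phi\big(\frac1{1-\sigma},k(-\sigma)\big)$, and define
$$\Phi^+(b)=\max_{0\le a\le b}\Phi\Big(\frac{1+b}{1+a},k(a)\Big),\qquad
\Phi^-(b)=\max_{0\le\sigma\le b,\ \sigma<1/Q}\varphi(\sigma).\tag{3}$$

**Theorem 2.** *Let $\mathcal C$ be regular, $0<S_L\le S_U$, and $\beta\ge0$. For network-agnostic mechanisms on $\mathcal G(\mathcal C)$,*
$$\mathrm{PoA}^+(\beta)=\frac1{\Phi^+(\beta S_L)},\qquad \mathrm{PoA}^-(\beta)=\frac1{\Phi^-(\beta S_L)}.$$
*Both values are attained by mechanisms whose incentive functions are continuous.*

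*Proof of Theorem 2.* We first restate (1) in a form used throughout. Fix $(A,k)$ and a *level* $\mu\in(0,1]$. Define
$$W(y)=\max_{u\in[1,A]}\big(u-y\max\{u,\mu r(u)\}\big),\qquad D(y)=g(y)+W(y)-\mu.$$
We call $D$ the *slack*. Directly from (1),
$$\Phi(A,k)\ge\mu\iff D\ge0\text{ on }[0,1],\qquad \Phi(A,k)>\mu\iff D>0\text{ on }[0,1].\tag{4}$$

Let $m$ be the largest $u\in[1,A]$ with $\mu r(u)\le u$. Explicitly,
$$m=A\ \text{ if }\mu k\le1,\qquad m=\min\Big\{A,\ 1+\frac{1-\mu}{\mu k-1}\Big\}\ \text{ if }\mu k>1.\tag{5}$$
The expression maximized in $W$ equals $u(1-y)$ on $[1,m]$ and is affine in $u$ on $[m,A]$. Therefore
$$W(y)=\max\big\{m(1-y),\ A-y\max\{A,\mu r(A)\}\big\},\qquad D(1)=1-\mu.\tag{6}$$

The following three lemmas are proved in the appendix.

**Lemma 1.**

- *(a) $\Phi$ is continuous, and $0<H(1)=\Phi(1,k)\le\Phi(A,k)\le\Phi(A,1)=H(A)\le1$.*
- *(b) $H$ is strictly increasing on $[1,p+1]$ and equals $1$ on $[p+1,\infty)$. If $k>1$, then $\Phi(A,k)<1$.*
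- *(c) If $A'\ge A$ and $k'\le k$, then $\Phi(A',k')\ge\Phi(A,k)$. The inequality is strict if $A'>A$ and $k'<k$.*
- *(d) The maxima in (3) are attained, $\Phi^+$ and $\Phi^-$ are continuous, and $\varphi$ has a maximizer in $[0,1/Q)$.*

For $a\in I$ with $a>-1/Q$, write $A(a)=(1+\max I)/(1+a)$.

**Lemma 2.** *For every such $a$, some mechanism with rates in $I$ and continuous incentive functions has price of anarchy at most $1/\Phi(A(a),k(a))$.*

**Lemma 3.** *For every mechanism $T$ with rates in $I$, there is such an $a$ with $\mathrm{PoA}(T)\ge1/\Phi(A(a),k(a))$.*

Applying Lemmas 2 and 3 with $I=[0,b]$ and with $I=[-b,0]$ gives the two formulas. Attainment follows from Lemma 1(d). ∎

For identical users, $k=1$, and Theorem 2 gives $\mathrm{PoA}^+=1/H(1+b)$. It gives $\mathrm{PoA}^-=1/H(1/(1-b))$ for $b<1$ and $\mathrm{PoA}^-=1$ for $b\ge1$. On $\mathcal G(\mathcal C)$, the inequality of [1, Theorem 1] is therefore strict exactly when $0<b<p$. For polynomials, this homogeneous toll value is the bound of [8].

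### C. Single Crossing

*Proof of Theorem 1.* Let $Q>1$. By Theorem 2, it suffices to compare $\Phi^+$ and $\Phi^-$. Both are less than $1$ by Lemma 1(b). We begin with two observations.

First, $\Phi^+$ is strictly increasing. Indeed, let $a$ be optimal for $b$, and let $b'>b$. A base rate slightly above $a$ is feasible for $b'$ and gives a larger $A$ and a smaller $k$, so Lemma 1(c) applies.

Second, let $0<b<1/Q$, and let $m^-$ be the value (5) for the subsidy of depth $b$ at level $\mu=\Phi^+(b)$. Then
$$m^->1+b\quad\Longrightarrow\quad\Phi^-(b)>\Phi^+(b).\tag{7}$$
To see this, note that $\mu\le H(1+b)$ by Lemma 1(a). For $y<1$, the slack of this subsidy therefore exceeds $g(y)+(1+b)(1-y)-\mu\ge0$. It is also positive at $y=1$, so (4) gives (7).

We next compare, at a common level $\mu<1$, the subsidy of depth $c\in(0,1/Q)$ and the toll with budget $c$ and base rate $0$. Call $(c,\mu)$ *strained* if $\mu(1-c)>1-Qc$, which means that $m<A$ for the subsidy. This property persists when $c$ or $\mu$ increases. For a strained pair, (6) gives the two slacks as
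$$D^\pm(y)=g(y)+\max\{m^\pm(1-y)-\mu,\ \Lambda^\pm(y)\},\tag{8}$$
where
$$\Lambda^-(y)=\frac1{1-c}-\frac{\mu y}{1-Qc}-\mu,\qquad
\Lambda^+(y)=1+c-y\max\{1+c,\ \mu(1+Qc)\}-\mu.$$
Their difference is
$$\Lambda^-(y)-\Lambda^+(y)=\frac{c^2}{1-c}-y\min\Big\{\frac{\mu}{1-Qc}-1-c,\ \frac{\mu Q^2c^2}{1-Qc}\Big\}.$$
For a strained pair, both entries of the minimum exceed $c^2/(1-c)$. The difference therefore passes from positive to negative at a point $z(c,\mu)=\max\{z_1,z_2\}\in(0,1)$, where
$$\frac1{z_1}=1+\frac1{c^2}\Big(\frac{\mu(1-c)}{1-Qc}-1\Big),\qquad z_2=\frac{1-Qc}{\mu Q^2(1-c)}.\tag{9}$$
We have $z=z_1$ if $\mu(1+Qc)\le1+c$, and $z=z_2$ otherwise. The point $z$ does not depend on the latency class, and it moves in only one direction.

**Lemma 4.** *On strained pairs, $z(c,\mu)$ is nonincreasing in $\mu$ and strictly decreasing in $c$.*

The proof is in the appendix. We use it for the central step.

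**Lemma 5.** *If $b>0$ and $\Phi^+(b)\ge\Phi^-(b)$, then $\Phi^+(b')>\Phi^-(b')$ for every $b'>b$.*

*Proof.* Suppose this fails for some $b'$. Put $\mu=\Phi^+(b)$ and $\hat\mu=\Phi^-(b')$, so that
$$\hat\mu\ge\Phi^+(b')>\mu\ge\Phi^-(b).$$
Let $c\le b'$ be a depth with $\varphi(c)=\hat\mu$. Then $b<c<1/Q$.

We show that the toll with budget $c$ and base rate $0$ has positive slack at level $\hat\mu$. By (4), this contradicts $\Phi^+(c)\le\Phi^+(b')\le\hat\mu$. Plain symbols below refer to $(b,\mu)$, and hatted symbols refer to $(c,\hat\mu)$.

*Step 1: comparing the values of $m$.* By (7), $m^-\le1+b<1/(1-b)$. Hence $(b,\mu)$ is strained, and so is $(c,\hat\mu)$. Since $k(-c)>k(-b)$ and $\hat\mu>\mu$, formula (5) gives
$$\hat m^-<m^-\le1+b<1+c.$$
The hatted toll has $A=1+c$ and $k=Q<k(-c)$. Thus (5) also gives $\hat m^+>\hat m^-$.

*Step 2: $g+\Lambda^+\ge0$ on $[0,z]$.* Let $a\in[0,b]$ attain $\Phi^+(b)$, and fix $y\le z$. By (2) and (4), there is $t\in[a,b]$ such that
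$$g(y)+u-y\max\{u,\mu r\}\ge\mu,\qquad u=\frac{1+t}{1+a},\quad r=\frac{1+Qt}{1+Qa}.$$
If $\mu(1+Qb)\le1+b$, the claim follows from $u(1-y)\le(1+b)(1-y)$.

Otherwise $z=z_2$, and so $\mu y\le1/Q^2$. Moreover,
$$1+Qb-r=\frac{Q(b-t+a+Qab)}{1+Qa}\le\frac{Q^2(b-t+a+ab)}{1+a}=Q^2(1+b-u).$$
It follows that $u-y\mu r\le1+b-y\mu(1+Qb)$, which proves the claim.

*Step 3: $\hat\Lambda^-(z)\ge\Lambda^-(z)$.* Since $\varphi(b)\le\mu$, some $y_1\in[0,1]$ has $D^-(y_1)\le0$. For $y<z$, Step 2 gives
$$D^-(y)\ge g(y)+\Lambda^-(y)>g(y)+\Lambda^+(y)\ge0.$$
Hence $y_1\ge z$.

Since $\varphi(c)=\hat\mu$, we have $\hat D^-(y_1)\ge0$. The first entry of the maximum in (8) cannot account for this, because
$$g(y_1)+\hat m^-(1-y_1)-\hat\mu<g(y_1)+m^-(1-y_1)-\mu\le0.$$
Therefore $\hat\Lambda^-(y_1)\ge-g(y_1)\ge\Lambda^-(y_1)$. The affine function $\hat\Lambda^--\Lambda^-$ is decreasing, so it is also nonnegative at $z$.

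*Step 4: the hatted toll has positive slack.* Lemma 4 gives $\hat z<z$. Hence $\hat\Lambda^+>\hat\Lambda^-$ on $[z,1]$, and in particular
$$\hat\Lambda^+(z)>\hat\Lambda^-(z)\ge\Lambda^-(z)=\Lambda^+(z).$$
The affine function $\hat\Lambda^+-\Lambda^+$ is decreasing, so it is positive on $[0,z]$. By Step 2, $\hat D^+>0$ there.

On $[z,1)$, the inequalities $\hat\Lambda^+>\hat\Lambda^-$ and $\hat m^+>\hat m^-$ give $\hat D^+>\hat D^-\ge0$. Finally, $\hat D^+(1)=1-\hat\mu>0$. This is the required contradiction. ∎

It remains to locate the crossing. As $b\to0$, we have $\mu=\Phi^+(b)\to H(1)<1$. For small $b>0$, therefore, $\mu(1-b)\le1-Qb$, so that $m^-=1/(1-b)>1+b$. By (7), subsidies are strictly better at all sufficiently small positive budgets.

Let $\sigma^\circ<1/Q$ maximize $\varphi$. It is positive, because $\Phi^-(b)>\Phi^+(b)\ge H(1)=\varphi(0)$ for small $b$. Put
$$b^\circ=\frac{\sigma^\circ}{1-\sigma^\circ}<\frac1{Q-1}.$$
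The toll with budget $b^\circ$ and base rate $0$ has the same $A$ as the subsidy of depth $\sigma^\circ$, and a smaller $k$. Thus
$$\Phi^+(b^\circ)\ge\varphi(\sigma^\circ)\ge\Phi^-(b)\quad\text{for every }b\ge0.\tag{10}$$

By continuity, the set $\{b>0:\Phi^+(b)\ge\Phi^-(b)\}$ has a least element $b^*\in(0,b^\circ]$, at which equality holds. Lemma 5 gives strict inequality for all $b>b^*$. Set $\beta^*=b^*/S_L$. The last assertion of the theorem follows from (10) and the strict monotonicity of $\Phi^+$. ∎

## IV. Polynomial Congestion Games

We now evaluate the threshold when $\mathcal C$ consists of the polynomials of degree at most $p\ge1$ with nonnegative coefficients. Here $g(y)=y^{p+1}$. For $1\le A\le p+1$, the minimum defining $H(A)$ is attained at $y_A=(A/(p+1))^{1/p}$, and
$$H(A)=A\Big(1-\frac{p\,y_A}{p+1}\Big).\tag{11}$$

**Proposition 3.** *For this class, suppose that $Q\ge\min\{4/3,\,1+1/p\}$. Then $b^*=\beta^*S_L$ is the unique solution in $(0,p)$ of*
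$$\frac{Qb}{1+b}=\frac p{p+1}\Big(\frac{1+b}{p+1}\Big)^{1/p}.\tag{12}$$
*We have $\mathrm{PoA}^+(\beta)=1/H(1+b)$ for $b\le b^*$, and*
$$\mathrm{PoA}^-(\beta)=\begin{cases}1/H\big(1/(1-b)\big),& b\le b^*/(1+b^*),\\[2pt] 1/H(1+b^*),& b\ge b^*/(1+b^*).\end{cases}$$
*In particular, for affine latencies with $S_U\ge\frac43S_L$,*
$$\beta^*=\frac1{\big(\sqrt{S_U}+\sqrt{S_U-S_L}\big)^2}.$$
*For any fixed $S_L<S_U$, the threshold tends to $1/(S_U-S_L)$ as $p\to\infty$.*

The last statement shows that the upper bound in Theorem 1 is the best one valid for all regular classes.

*Proof.* Consider
$$\psi=Q(1-1/A)-\frac{p\,y_A}{p+1}.$$
It is concave as a function of $y_A$, negative at $A=1$, and positive at $A=p+1$. It therefore has a unique zero $A^*\in(1,p+1)$ and is negative before it. Write $\sigma^*=1-1/A^*$, $y^*=y_{A^*}$, and $\mu^*=H(A^*)$.

For $\sigma\le\sigma^*$ and $A=1/(1-\sigma)$, the inequality $\psi\le0$ reads $H(A)\le A(1-Q\sigma)$. Thus $\sigma<1/Q$, and $m=A$ at level $H(A)$. By (4), (6), and Lemma 1(a),
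$$\varphi(\sigma)=H\big(1/(1-\sigma)\big)\qquad(0\le\sigma\le\sigma^*).\tag{13}$$

To handle larger depths, we first show that
$$Q\ge\mu^*/y^*=(y^*)^{p-1}(p+1-py^*).\tag{14}$$
For $p\ge2$, the maximum of $y^{p-1}(p+1-py)$ on $[0,1]$ is $(1-p^{-2})^{p-1}(1+1/p)$. This equals $9/8$ for $p=2$ and is at most $1+1/p\le4/3$ for $p\ge3$, so (14) holds. For $p=1$, the equation $\psi=0$ gives $Q=(y^*)^2/(2y^*-1)$. Then $Q\ge4/3$ forces $1/2<y^*\le2/3$, and
$$Q-(2-y^*)=\frac{(2-3y^*)(1-y^*)}{2y^*-1}\ge0.$$

Now take $\sigma\in(\sigma^*,1/Q)$ and work at level $\mu^*$. Since $\mu^*(1-\sigma^*)=1-Q\sigma^*$, the pair $(\sigma,\mu^*)$ is strained, and (5) gives $m\le A^*$. The second entry of $W(y^*)$ in (6) is
$$\frac1{1-\sigma}-\frac{\mu^*y^*}{1-Q\sigma}.$$
It equals $A^*(1-y^*)$ at $\sigma^*$. For $\sigma\ge\sigma^*$, its derivative is
$$\frac1{(1-\sigma)^2}\left[1-Q\mu^*y^*\Big(\frac{1-\sigma}{1-Q\sigma}\Big)^2\right]\le\frac{1-Qy^*/\mu^*}{(1-\sigma)^2}\le0,$$
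by (14). Hence $W(y^*)\le A^*(1-y^*)$, so $D(y^*)\le0$ and $\varphi(\sigma)\le\mu^*$. Together with (13), this proves the subsidy formula.

For $b\le A^*-1$, Lemma 1 and (13) give
$$H(1+b)\ge\Phi^+(b)\ge\varphi\big(b/(1+b)\big)=H(1+b).$$
Since $A^*-1\ge\sigma^*$, the two instruments tie at $b=A^*-1$. Theorem 1 then identifies $b^*=A^*-1$, and $\psi=0$ is equation (12).

For $p=1$, equation (12) becomes $4Qb=(1+b)^2$, whose root in $(0,1)$ is $(\sqrt Q+\sqrt{Q-1})^{-2}$. For fixed $Q>1$, the hypothesis holds for all large $p$. Since $(p+1)^{-1/p}\le y^*\le1$, the right side of (12) at $b^*$ tends to $1$. Hence $b^*\to1/(Q-1)$. ∎

## V. Conclusion

For network-agnostic mechanisms on all networks over a regular latency class, one budget threshold decides between subsidies and tolls for a heterogeneous population. Subsidies have more influence per unit of budget, but they also magnify the differences between users. Their benefit saturates, while that of tolls keeps growing. We do not know whether a single threshold also governs mechanisms that know the network, or the family of single-commodity networks.

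## Appendix

### Proof of Lemma 1

(a) Substituting $u=1+\lambda(A-1)$ expresses (1) as a min-max of a continuous function over fixed compact sets. Hence $\Phi$ is continuous. Weak monotonicity in $A$ and $k$, and the bounds $\Phi(A,k)\le H(A)\le1$, are immediate.

At $u=1$, the first entry in (1) is the smaller one, because
$$(g(y)+1)-(1+y)(g(y)+1-y)=y(y-g(y))\ge0.$$
Thus $\Phi(1,k)=H(1)$. This is positive, since $g(y)+1-y$ is continuous and positive on $[0,1]$. If $k=1$, then $W(y)=A(1-y)$ at every level, so $\Phi(A,1)=H(A)$ by (4).

(b) The Lipschitz bound gives $g(y)\ge1-(p+1)(1-y)$, so $H(A)=1$ for $A\ge p+1$. If $A<p+1$, some $h=h_{\ell,x}$ has $h'(1)>A$. Then $h(y)+A(1-y)<1$ for $y$ just below $1$, so $H(A)<1$. Since $H$ is concave, it is strictly increasing on $[1,p+1]$.

Next, $g(y)<y$ for every $y\in(0,1)$. Otherwise every $\ell\in\mathcal C$ would satisfy $\ell(x)=\ell(xy)=\ell(xy^n)\to\ell(0)$ for all $x$, contrary to $p>0$. Now let $k>1$, $\mu=1$, and $y\in[1/k,1)$. Then $W(y)=1-y$, so $D(y)=g(y)-y<0$. Hence $\Phi(A,k)<1$.

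(c) Only strictness remains. Let $\mu=\Phi(A,k)$, which is less than $1$ because $k>k'\ge1$. Let $\tilde r$ and $\tilde W$ belong to $(A',k')$ at this level. We have $\tilde W(0)=A'>A=W(0)$. For $y\in(0,1)$, let $u$ attain $W(y)$.

- If $\mu\tilde r(u)<u$, a slightly larger $\tilde u$ gives $\tilde W(y)\ge\tilde u(1-y)>u(1-y)\ge W(y)$.
- If $\mu\tilde r(u)\ge u$, then $u>1$ and $r(u)>\tilde r(u)$. Hence $\tilde W(y)\ge u-y\mu\tilde r(u)>W(y)$.

The new slack is therefore positive on $[0,1)$, and it equals $1-\mu>0$ at $y=1$. Apply (4).

(d) The claims for $\Phi^+$ follow from (a). For the others, it suffices to show that $\varphi$ extends continuously to $\sigma=1/Q$ with a value that it also takes at a smaller depth. If $Q=1$, then $\varphi(\sigma)=1$ for $\sigma\ge p/(p+1)$, which settles this case.

If $Q>1$, then $A$ stays bounded and $k\to\infty$ as $\sigma\to1/Q$. Let $y$ attain $H(1)$; it lies in $(0,1)$ because $H(1)<1$. Fix $\varepsilon>0$. For $u\le1+\varepsilon$, the first entry in (1) is at most $H(1)+\varepsilon$. For $u\ge1+\varepsilon$, the second is at most $(1+A)/(yk\varepsilon)$, which tends to $0$. With (a), this gives $\varphi(\sigma)\to H(1)=\varphi(0)$. ∎

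### Proof of Lemma 2

Let $A=A(a)$, $k=k(a)$, and $\mu=\Phi(A,k)$, and take $m$ from (5). Define
$$\nu=\frac m{r(m)}\in[\mu,1],\qquad v(u)=\nu\,r(u),\qquad\kappa=\min\Big\{1,\frac1{\mu k}\Big\}.$$
If $m<A$, then $\nu=\mu$ and $\kappa=1/(\mu k)$. The function $v$ is affine and increasing, with $v(1)=\nu$ and $v(m)=m$. Consequently,
$$0\le u-v(u)\le1-\mu\ \text{ on }[1,m],\qquad v(u)\ge u\ \text{ on }[m,A].\tag{15}$$

*The mechanism.* When $\ell(x)>0$, write $h=h_{\ell,x}$ and set
$$u=\begin{cases}\min\{h'(1),\,m\},&h'(\kappa)\le m,\\ \min\{v^{-1}(h'(\kappa)),\,A\},&h'(\kappa)>m.\end{cases}$$
When $\ell(x)=0$, set $u=1$. In both cases, define
$$T(\ell)[x]=\big((1+a)u-1\big)\,\ell(x).$$
Since $u\in[1,A]$, the rates lie in $[a,\max I]\subseteq I$. The two branches agree when $h'(\kappa)=m$, so $T(\ell)$ is continuous where $\ell>0$. It is continuous at zeros of $\ell$ because the rates are bounded.

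*An inequality for each edge.* Write $v=v(u)$. We claim that
$$h(y)+\min\{u,v\}-y\max\{u,v\}\ge\mu\qquad\text{for all }y\ge0.\tag{16}$$

Suppose first that $h'(1)\le m$. Then $u=h'(1)$, and convexity gives $h(y)-yu\ge1-u$. By (15), the left side of (16) is at least $1-(u-v)\ge\mu$.

Suppose next that $h'(1)>m$. Then $x>0$ and $m\le u\le v\le h'(1)$. The left side of (16) is the convex function $h(y)+u-yv$, which has a minimizer $\bar y\in[0,1]$. We show that $\bar y$ can be chosen so that $u-\bar yv=W(\bar y)$.

If $m=A$, then $u=v=A$ and this is immediate. If $m<A$, then $W(y)$ is the maximum of $w-y\,v(w)$ over $w\in[m,A]$. This expression is affine in $w$, with slope $1-y/\kappa$. There are three cases.

- If $h'(\kappa)\le m$, then $u=v=m$. We can take $\bar y\ge\kappa$, so $w=m$ is a maximizer.
- If $m<h'(\kappa)\le v(A)$, then $v=h'(\kappa)$. We can take $\bar y=\kappa$, so every $w$ is a maximizer.
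- If $h'(\kappa)>v(A)$, then $u=A$. We can take $\bar y\le\kappa$, so $w=A$ is a maximizer.

In each case, the left side of (16) is at least $g(\bar y)+W(\bar y)$, which is at least $\mu$ by (4). This proves (16).

It follows that, for all $x,x^*\ge0$,
$$\mu\,x\ell(x)-x^*\ell(x^*)\le\ell(x)\big(x\min\{u,v\}-x^*\max\{u,v\}\big).\tag{17}$$
If $x\ell(x)>0$, this is (16) at $y=x^*/x$, multiplied by $x\ell(x)$. If $\ell(x)=0$, it is trivial. If $x=0$ and $\ell(0)>0$, then $u=1\ge v$, and (17) follows from $\ell(x^*)\ge\ell(0)$.

*Summing over the network.* Let $f$ be a Nash flow and $f^*$ an optimal flow. Let $t_e,u_e,v_e$ be the values on edge $e$ at flow $f_e$. Write a user's sensitivity as $s=\theta+(1-\theta)Q$ with $\theta\in[0,1]$. By (2),
$$1+st_e=\theta(1+a)\,u_e+\frac{(1-\theta)(1+Qa)}{\nu}\,v_e.$$
The two coefficients are nonnegative, have a positive sum, and do not depend on $e$. Divide this user's costs by that sum. The user's preferences are unchanged, and the cost of each edge becomes $\ell_e(f_e)$ times a convex combination of $u_e$ and $v_e$.

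Assign the users to paths so as to realize $f^*$. At the costs induced by $f$, each user's Nash path costs no more than the assigned path. Integrating over users gives
$$\sum_e\ell_e(f_e)\big(f_e\min\{u_e,v_e\}-f_e^*\max\{u_e,v_e\}\big)\le0.$$
Summing (17) over the edges now yields $\mu\mathcal L(f)\le\mathcal L(f^*)$. ∎

### Proof of Lemma 3

We may assume that $\mathrm{PoA}(T)=1/\mu$ is finite. Fix $\ell\in\mathcal C$ and $x>0$ with $\ell(x)>0$. Let $t$ be the corresponding rate, and let $h=h_{\ell,x}$.

First, $1+Qt>0$, and hence $1+t>0$. Otherwise, let a mass $x$ of users of sensitivity $Q$ choose between an edge with latency $\ell$ and an edge with latency $0$. Routing everyone on the first edge would be a Nash flow of positive total latency, while the optimum is zero.

For $\delta>0$, let $a_\delta$ be the rate of the constant function $1$ at flow $\delta$. The preceding argument also applies to $a_\delta$, so the numbers
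$$u_\delta=\frac{1+t}{1+a_\delta},\qquad r_\delta=\frac{1+Qt}{1+Qa_\delta}$$
are positive.

*The network.* Choose $x_1\in[0,x]$, an integer $j\ge0$, and a large integer $n$. Put $x_2=j\delta$. The network has one destination $d$ and consists of the following internally disjoint pieces:

- a central path from $o$ to $d$, made of $n$ edges with latency $\ell$;
- a bypass from $o_3$ to $d$, made of $n_1=\lceil n\ell(x)u_\delta\rceil$ edges with latency $1$;
- $j$ private paths from $o_2$ to $d$, each made of $n_2=\lfloor n\ell(x)r_\delta\rfloor$ edges with latency $1$;
- edges $o_1\to o$, $o_1\to o_3$, and $o_2\to o$, with latency $0$.

The demands at $o,o_1,o_2,o_3$ are $x-x_1$, $x_1$, $x_2$, and $\delta$, respectively; zero demands are omitted. Users at $o_2$ have sensitivity $Q$, and all others have sensitivity $1$. Users at $o$ and $o_3$ have only one path.

Route the users at $o_1$ on the central path, and spread those at $o_2$ evenly over the private paths. The central path then carries $x$, and every edge with latency $1$ carries $\delta$. This is a Nash flow, because
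$$n\ell(x)(1+t)\le n_1(1+a_\delta),\qquad n_2(1+Qa_\delta)\le n\ell(x)(1+Qt).$$
Its total latency is $nx\ell(x)+\delta n_1+x_2n_2$.

Alternatively, send the users at $o_1$ to the bypass and those at $o_2$ to the central path. With $\tilde x=x-x_1+x_2$, the total latency becomes $n\tilde x\ell(\tilde x)+(x_1+\delta)n_1$. Apply the price of anarchy bound, divide by $n\ell(x)$, and let $n\to\infty$. We obtain
$$\mu\,(x+\delta u_\delta+x_2r_\delta)\le x\,h(\tilde x/x)+(x_1+\delta)u_\delta.\tag{18}$$

*The base rate.* Apply (18) with $\ell\equiv1$, $x=1$, and $x_1=0$, and let $j\to\infty$. This gives $\mu r_\delta\le1$, that is,
$$1+Qa_\delta\ge\mu(1+Qa_1)>0\qquad\text{for all }\delta>0.$$
Since $I$ is compact, there is a sequence $\delta\to0$ along which $a_\delta$ converges to some $a\in I$ with $a>-1/Q$. Neither the sequence nor $a$ depends on $(\ell,x)$.

*The bound.* Return to an arbitrary pair $(\ell,x)$. Along this sequence, $u_\delta\to u=(1+t)/(1+a)\le A(a)$ and $r_\delta\to r(u)$, where $k=k(a)$.

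Fix $y\in[0,1]$. Use (18) once with $x_1=(1-y)x$ and $j=0$, and once with $x_1=x$ and $j=\lfloor yx/\delta\rfloor$. In the limit,
$$\mu\le h(y)+u(1-y),\qquad\mu\big(1+y\,r(u)\big)\le h(y)+u.\tag{19}$$
Let $W$ belong to $(A(a),k(a))$ at level $\mu$. If $u\ge1$, the two inequalities give $h(y)+W(y)\ge\mu$. If $u<1$, the first alone gives the same conclusion, since $W(y)\ge1-y$.

Taking the infimum over $(\ell,x)$ yields $D\ge0$ on $[0,1]$. By (4), $\Phi(A(a),k(a))\ge\mu$. ∎

*Remark on unbounded elasticity.* The derivation of (19) does not use $p<\infty$. For $y\in(0,1)$, convexity gives
$$h_{\ell,x/y}(y)=\frac1{h_{\ell,x}(1/y)}\le\frac1{1+h'_{\ell,x}(1)(1/y-1)}.$$
If $p=\infty$, it follows that $g=0$ on $[0,1)$. Then (19) forces $\mu\le A(a)(1-y)$ for every $y<1$, which is impossible for $\mu>0$. Hence no bounded mechanism has a finite price of anarchy in this case.
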